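# Stabilizing Weight Sequences in Quasi Time Optimal Receding Horizon Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** At step $i$, quasi time optimal receding horizon control minimizes $T+\varepsilon_i\int L+\rho_i q$ over the control and the horizon $T\ge T_{\min}$. We consider nonlinear plants with positive definite costs whose terminal penalty is a control Lyapunov function on a terminal neighbourhood of zero. For $T_{\min}$ greater than the sampling time, we determine exactly which weight sequences give convergence for every such plant and every choice of minimizers. Three conditions are necessary and sufficient: the ratio $\rho_i/\varepsilon_i$ is eventually bounded, its backward limits have finite variation, and the variation of $\ln\varepsilon_i$ up to step $N$, divided by $\ln N$, has lower limit at most 2. No on-line decrease test is needed. We also show that the test in Bania's stability theorem may fail infinitely often, and we prove exponential convergence under weaker conditions when the costs are quadratic.

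**Introduction.** A controller should be fast while the target is distant and gentle when it is close. Michalska and Mayne [10] combined a variable horizon with a switch to a local controller, and Rösmann, Makarow and Bertram [13] developed such a dual mode design for minimum time problems. Bania [3] proposed instead to change the weights of one cost function during operation. His main result, theorem 3.1 of [3], gives convergence if the weight of the integral term is eventually bounded away from zero and every change of the weights passes a test computed from the predicted trajectory.

Later work on changing objectives follows two main lines. The first enforces a decrease of a cost on line, as in Bemporad and Muñoz de la Peña [4], Eichfelder et al. [6] and Niepötter et al. [12]. The second limits the frequency of changes. The closest result here is that of Müller and Allgöwer [11], who switch between cost functionals under a plant dependent average dwell time; see also [14] for switched plants with a variable horizon. For linear time varying systems, Gao et al. [8] treat switching and slow drift together by means of total variation. All these conditions are sufficient ones.

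This paper gives a condition that is both necessary and sufficient (theorem 3.1). It concerns the whole class of plants of [3] with zero in the interior of the terminal set, and it involves the weights alone. For the necessity of one of its three parts, the minimal horizon must exceed the sampling time. The answer differs from what the dwell time results suggest. Increments of order $1/i$ can drive the state to infinity, and reversing the order of the gaps within bursts of switches can destroy convergence.

The first two chapters describe the plant and the controller. The third states the main theorem and proves sufficiency. The fourth gives explicit consequences and an on-line version that contains theorem 3.1 of [3]. The fifth treats quadratic costs. The examples of the sixth chapter prove necessity.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $a_+=\max(a,0)$. For a sequence, $\Delta a_i=a_{i+1}-a_i$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero.

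**1. Equations of the system and a property of solutions.** Consider

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u(t)\in U, \tag{1.1}$$

where $U\subset\mathbb R^m$ is a compact box with zero in its interior. Controls are measurable. Our convergence proofs only cut and concatenate controls, so they apply equally to the piecewise continuous controls of [3].

**Definition 1.1.** A *plant* is a collection $(f,U,L,q,\Omega)$ with the following properties.

1. $f$ is $C^1$, $f(0,0)=0$, and $f$ is globally Lipschitz in $x$, uniformly in $u\in U$. Every state can be steered into every neighbourhood of zero.
2. $L$ and $q$ are $C^1$, $L(0,0)=0$ and $q(0)=0$. For some $\alpha_L\in\mathcal K$ and $c_q>0$ we have $L(x,u)\ge\alpha_L(\|x\|)$ on $\mathbb R^n\times U$ and $q(x)\ge c_q\|x\|^2$.
3. $\Omega$ is compact, simply connected and contains zero. From each point of $\Omega$, some control $u_s$ keeps the trajectory in $\Omega$ and gives, almost everywhere,

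$$\frac{d}{dt}q(x)+L(x,u_s)\le0. \tag{1.2}$$

The plant is *regular* if $0\in\operatorname{int}\Omega$. □

These are the standing assumptions of [3], together with assumption 1 of its theorem 3.1. Property 3 is required there on one sampling interval, which is equivalent by concatenation. Regularity is required by algorithm 4.1 of [3].

**Lemma 1.1.** For each $r>0$ there is $\gamma(r)>0$ such that a trajectory on an interval of given length $\delta$ with $\max\|x\|\ge r$ satisfies $\int L\,dt\ge\gamma(r)$.

*Proof*: Let $M>0$ bound $\|f\|$ for $\|x\|\le r$, $u\in U$. From a moment at which $\|x\|\ge r$, the norm needs time at least $r/(2M)$, forwards or backwards, to fall to $r/2$. Take $\gamma(r)=\alpha_L(r/2)\min(\delta/2,r/(2M))$. □

**2. Optimal control problem.** Fix $T_{\min}\ge\delta>0$ and put $t_i=i\delta$. A *schedule* is a sequence $(\varepsilon_i,\rho_i)\in[0,1]\times[1,\infty)$. A *plan* from a given state consists of a horizon $T\ge T_{\min}$ and a control on $[0,T]$ with $x(T)\in\Omega$.

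**Problem** $P_i(x_i)$: Among the plans from $x_i$, minimize

$$J_i=T+\varepsilon_i\int_0^TL(x,u)\,dt+\rho_i\,q(x(T)). \tag{2.1}$$

**Schema 2.1.** At time $t_i$ measure the state $x_i$, select a solution of $P_i(x_i)$, and apply its control for time $\delta$.

An infinite sequence of such steps is a *run*, and $x^*(t)$ is its trajectory. As in [3], the existence of minimizers along a run is presupposed. They need not be unique. Runs start at step 0 unless we say otherwise.

For the plan selected at step $i$ write

$$\tau_i=T-T_{\min},\quad I_i=\int_0^TL\,dt,\quad Q_i=q(x(T)),\quad \ell_i=\int_0^\delta L\,dt,\quad W_i=\tau_i+\varepsilon_iI_i+\rho_iQ_i .$$

By lemma 1.1, $\ell_i\to0$ implies $x^*(t)\to0$.

We use the usual comparison plans [3, 5, 7]. Delete the first $\delta$ units of the selected plan and append $u_s$ for time $(\delta-\tau_i)_+$. This gives a plan from $x_{i+1}$. By (1.2), its data $\tau_i^+,I_i^+,Q_i^+$ satisfy $Q_i^+\le Q_i$ and $I_i^++Q_i^+\le I_i-\ell_i+Q_i$. Hence

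$$\tau_i^+=(\tau_i-\delta)_+,\qquad I_i^++\mu Q_i^+\le I_i-\ell_i+\mu Q_i\quad\text{for all }\mu\ge1, \tag{2.2}$$

$$W_{i+1}\le\tau_i^++\varepsilon_{i+1}I_i^++\rho_{i+1}Q_i^+ . \tag{2.3}$$

Applying $u_s$ on all of $[0,T_{\min}]$ gives

$$W_i\le\rho_i\,q(x_i)\qquad\text{if }x_i\in\Omega. \tag{2.4}$$

**3. Stability of the schema 2.1.** Put $\mu_i=\rho_i/\varepsilon_i$, with $\mu_i=\infty$ when $\varepsilon_i=0$.

**Definition 3.1.** A schedule is *stabilizing* if $x^*(t)\to0$ for every run of every regular plant. □

**Definition 3.2.** A sequence $(m_j)_{j\ge0}$ is a *backward limit* of $(\mu_i)$ if there are indices $N_k\to\infty$ such that $\mu_{N_k-j}\to m_j$ for every $j\ge0$. □

**Theorem 3.1.** Let $T_{\min}>\delta$. A schedule is stabilizing if and only if the following three conditions hold.

**C1.** There are $i_0$ and $\bar\mu<\infty$ such that $\mu_i\le\bar\mu$ for $i\ge i_0$.

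**C2.** Every backward limit of $(\mu_i)$ satisfies $\sum_j|m_{j+1}-m_j|<\infty$.

**C3.** The numbers $D_N=\sum_{i=i_0}^{N-1}|\ln\varepsilon_{i+1}-\ln\varepsilon_i|$ satisfy

$$\liminf_{N\to\infty}\frac{D_N}{\ln N}\le2 .$$

Under C1–C3, every regular plant has two further properties. In each run the horizon equals $T_{\min}$ from some step on. For each $r>0$ there is $r'>0$ such that every run started at any step $k\ge i_0$ with $\|x_k\|\le r'$ satisfies $\|x^*(t)\|\le r$ for all $t\ge t_k$.

For $T_{\min}=\delta$ all these statements remain valid, except that the necessity of C2 is not asserted.

Necessity is proved in chapter 6. For sufficiency we need four estimates. Note that C1 gives $\varepsilon_i\ge1/\bar\mu$ and $\rho_i\le\bar\mu$ for $i\ge i_0$. Put

$$Y_i=W_i/\varepsilon_i=\tau_i/\varepsilon_i+I_i+\mu_iQ_i,\qquad \bar q=\max_\Omega q .$$

**Lemma 3.1.** Let the plant be regular and let C1 hold. The following statements hold for $i\ge i_0$, with constants independent of $i$ and of the run.

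(a) If $x_i\in\Omega$, then $Y_i\le\bar\mu q(x_i)$.

(b) For each $\eta>0$ there is $c(\eta)>0$ such that $Y_i\ge\eta$ implies $\ell_i\ge c(\eta)$.

(c) There are $C,K>0$ such that $\tau_i^+\le C(K+I_i^+)$.

(d) There is $\eta_0>0$ such that $Y_i\le\eta_0$ implies $x_i\in\Omega$, $\tau_i=0$ and

$$Y_{i+1}\le(1+|\Delta\mu_i|)(Y_i-\ell_i). \tag{3.1}$$

*Proof*: Part (a) follows from (2.4). By (a) and regularity, $Y_i\ge\eta$ bounds $\|x_i\|$ from below, so lemma 1.1 gives (b).

Since $\nabla q(0)=0$, there is $r>0$ such that the ball $\|x\|\le r$ lies in $\Omega$ and $\bar\mu|\nabla q\cdot f|<1$ on it for all $u\in U$.

For (c), let $\sigma$ be the first moment in $[T_{\min},T]$ at which the selected plan is in $\Omega$. Stopping at $\sigma$ is admissible, so optimality gives $T-\sigma\le\bar\mu\bar q$. On $[T_{\min},\sigma)$ we have $\|x\|\ge r$. This piece belongs to the shifted plan because $T_{\min}\ge\delta$. Therefore $\tau_i^+\le\tau_i\le\bar\mu\bar q+I_i^+/\alpha_L(r)$.

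For (d), take $\eta_0<\gamma(r)$. By lemma 1.1 the whole planned trajectory lies in the ball. If $\tau_i>0$, stopping at $T_{\min}$ saves time $\tau_i$ and raises the terminal term by less than $\tau_i$. Hence $\tau_i=0$. Now (2.3) gives $Y_{i+1}\le(1+|\Delta\mu_i|)(I_i^++\mu_iQ_i^+)$, and (2.2) gives (3.1). □

*Proof of sufficiency in theorem 3.1*: Put $S_N=\sum_{i=i_0}^{N-1}|\Delta\mu_i|$. Passing to limits of translates, as we do below, is the idea of the method of limiting equations [2].

**Step A. The average variation of $\mu_i$ vanishes.** We claim that

$$\sup_{N\ge k\ge i_0}\big(S_N-S_k-\kappa(N-k)\big)<\infty\qquad\text{for every }\kappa>0. \tag{3.2}$$

We use the record time argument familiar from Pliss's lemma. Suppose the expression tends to infinity along some pairs $(k,N)$. Replace $N$ by an index $i\in[k,N]$ that maximizes $S_i-\kappa i$. The expression still tends to infinity, so $N-k\to\infty$. Moreover, $S_N-S_{N-j}\ge\kappa j$ for $0\le j\le N-k$. A diagonal subsequence gives a backward limit whose first $j$ increments have total size at least $\kappa j$, for every $j$. This contradicts C2.

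**Step B. Every run has $\liminf Y_i=0$.** Define $\theta$ by

$$2\theta=\frac{C\bar\mu}{1+C\bar\mu}<1 .$$

Fix $i\ge i_0$, and put $Z=K+I_i^++\mu_{i+1}Q_i^+$ and $\psi(\varepsilon)=\varepsilon^\theta(\tau_i^+/\varepsilon+Z)$. Lemma 3.1(c) gives $\tau_i^+\le CZ$. So for $\varepsilon\ge1/\bar\mu$,

$$\frac{d\ln\psi}{d\ln\varepsilon}=\theta-\frac{\tau_i^+}{\tau_i^++\varepsilon Z}\in[-\theta,\theta].$$

By (2.3) and (2.2),

$$\varepsilon_{i+1}^\theta(K+Y_{i+1})\le\psi(\varepsilon_{i+1})\le e^{\theta\Delta D_i}\psi(\varepsilon_i)\le e^{\theta\Delta D_i}\varepsilon_i^\theta\big(K+Y_i-\ell_i+\bar q|\Delta\mu_i|\big).$$

The sequence $\omega_i=\varepsilon_i^\theta e^{-\theta D_i}$ is nonincreasing, and the last inequality reads

$$\omega_{i+1}(K+Y_{i+1})\le\omega_i(K+Y_i)-\omega_i\big(\ell_i-\bar q|\Delta\mu_i|\big). \tag{3.3}$$

Suppose $Y_i\ge\eta>0$ for all $i\ge k$. Then $\ell_i\ge c=c(\eta)$. By (3.2), the partial sums of $c/2-\bar q|\Delta\mu_i|$, starting at $k$, are bounded below by some $-B\le0$. Since $\omega_i$ is nonincreasing, summation by parts gives

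$$\sum_{i=k}^N\omega_i\big(c/2-\bar q|\Delta\mu_i|\big)\ge-B\omega_k .$$

Summing (3.3), we obtain $\frac c2\sum_{i\ge k}\omega_i\le\omega_k(K+Y_k+B)$. On the other hand,

$$\sum_{i=k}^N\omega_i\ge(N-k)\,\bar\mu^{-\theta}e^{-\theta D_N}.$$

By C3 and $2\theta<1$, the right side is unbounded. This is a contradiction.

**Step C. Small values stay small.** We claim that for each $\eta\in(0,\eta_0]$ there is $\eta'>0$ such that, in every run and for every $k\ge i_0$, the inequality $Y_k\le\eta'$ implies $Y_i\le\eta$ for all $i\ge k$.

Otherwise there are runs, indexed by $n$, and steps $k_n<N_n$ with

$$Y_{k_n}\le\eta/n,\qquad Y_i\le\eta\quad(k_n\le i<N_n),\qquad Y_{N_n}>\eta .$$

By (3.1), $Y_{i+1}\le\bar\mu Y_i$ on these steps, so $N_n-k_n\to\infty$. Pass to a subsequence along which $N_n$ defines a backward limit. Its variation $S$ is finite by C2.

Fix $j$. For large $n$, the variation of $\mu_i$ on $[N_n-j,N_n]$ is at most $S+1$. Then (3.1) forces $Y_i\ge\eta e^{-S-1}$ on this window. Hence $\ell_i\ge c=c(\eta e^{-S-1})$ there, and $c$ does not depend on $j$. Now (3.1) gives $Y_{i+1}\le Y_i-c+\eta|\Delta\mu_i|$ for $N_n-j\le i<N_n$. Summation yields

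$$0<Y_{N_n}-Y_{N_n-j}\le-cj+\eta(S+1),$$

which is false for large $j$.

Steps B and C give $Y_i\to0$. Hence $\ell_i\to0$ and $x^*(t)\to0$. By lemma 3.1(d), $\tau_i=0$ for large $i$. For the uniform stability statement, apply step C with $\eta<\gamma(r)$, and use lemma 3.1(a) to choose $r'$ so that $Y_k\le\eta'$. □

**4. Adaptation of the weights in QTO–RHC.** The sufficiency proof applies to any single run. It therefore also covers weights generated by feedback, as in the QTO–RHC algorithm of [3], provided the generated sequence satisfies C1–C3. We first give some explicit cases.

**Conclusion 4.1.**

1. Let $\varepsilon_i$ be nondecreasing and not identically zero, and let $\rho_i$ be bounded with $\Delta\rho_i\to0$. Then the schedule is stabilizing.
2. Let $\rho_i$ be constant and $\varepsilon_i=\exp\big(-a-a\sin\ln(i+1)\big)$, where $a\ge0$. The schedule is stabilizing if and only if $a\le\pi$.
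3. Let $T_{\min}>\delta$ and $\varepsilon_i=1$. Let $\rho_i$ switch between 1 and 2 in bursts, the $n$-th burst being followed by a pause of $2^n$ steps. If the gaps between the switches of the $n$-th burst are $1,2,\dots,n$, the schedule is stabilizing. If they are $n,\dots,2,1$, it is not.

*Proof*: C1 holds in all cases. In cases 1 and 2 we have $\Delta\mu_i\to0$, so all backward limits are constant. In case 1, $D_N$ is bounded. In case 2, $D_N=(2a/\pi)\ln N+O(1)$.

In case 3, $D_N=0$. With increasing gaps, a gap $g$ in a backward limit is preceded in time only by the gaps $g-1,\dots,1$ and an infinite pause, so C2 holds. With decreasing gaps, the ends of the bursts define a backward limit with infinitely many switches. □

Case 1 shows that the limits (4.2)–(4.3) imposed in [3] on the growth of $\varepsilon_i$ are not needed for convergence. In case 3, a window of $N$ steps contains $O(\sqrt N\ln N)$ switches. Both schedules thus satisfy every average dwell time condition, with a suitable chatter bound, although only one is stabilizing.

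In our notation, the test (3.2)–(3.3) of [3] is

$$\Delta\varepsilon_i\,I_i^++\Delta\rho_i\,Q_i^+\le\min(\tau_i,\delta)+(1-\xi)\varepsilon_i\ell_i, \tag{4.1}$$

with fixed $\xi\in(0,1)$. It depends on the run, so on a particular plant it may accept a schedule that is not stabilizing for all plants. The next theorem keeps this freedom and counts only the steps at which the test fails.

**Theorem 4.1.** Consider a run of any plant, with $\varepsilon_i\ge\varepsilon_{\min}>0$ for $i\ge i_0$. Put $e_i=0$ if (4.1) holds, and $e_i=\ln\max(1,\varepsilon_{i+1}/\varepsilon_i,\rho_{i+1}/\rho_i)$ otherwise. Let $E_N=\sum_{i=i_0}^{N-1}e_i$. Then $x^*(t)\to0$ in each of the following cases.

(a) $E_N$ is bounded.

(b) The plant is regular, $\rho_i$ is bounded, $e_i\to0$ and $\sum_N\exp(-E_N)=\infty$.

*Proof*: By (2.2),

$$\tau_i^++\varepsilon_iI_i^++\rho_iQ_i^+\le W_i-\min(\tau_i,\delta)-\varepsilon_i\ell_i .$$

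Whether or not (4.1) holds, (2.3) therefore gives

$$W_{i+1}\le\exp(e_i)\,(W_i-\xi\varepsilon_{\min}\ell_i).$$

Hence $\sum\exp(-E_i)\ell_i<\infty$. In case (a) it follows that $\ell_i\to0$.

In case (b) we get $\liminf\ell_i=0$. Since $W_i\le Y_i$, lemma 3.1(b) gives $\liminf W_i=0$. Fix $\eta>0$. For large $i$, the inequality $W_i\le\eta$ implies

$$W_{i+1}\le\exp(e_i)\max\big(\eta/2,\ \eta-\xi\varepsilon_{\min}c(\eta/2)\big)\le\eta .$$

Thus $W_i\to0$, and again $\ell_i\to0$. □

Theorem 3.1 of [3] is contained in (a), with $e_i\equiv0$. Part (a) is related to the known tolerance of predictive control to integrable changes of the stage cost [1]. Part (b) allows violations that are not summable.

**5. Systems with quadratic cost function.** Theorem 3.1 is exact for the class of all regular plants. For quadratic costs, C2 can be weakened to (3.2), and the constant 2 in C3 can be replaced by any finite number.

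**Theorem 5.1.** Let the plant be regular, and let $L$ and $q$ be positive definite quadratic forms in $(x,u)$ and $x$, respectively. Assume C1, (3.2) and $\liminf D_N/\ln N<\infty$. Then every run converges to zero exponentially.

*Proof*: Here $\alpha_L$ can be taken unbounded. Choose a large ball $\|x\|\le R$ containing $\Omega$. Each of its points can be steered into $\operatorname{int}\Omega$, and the same control serves nearby points. By compactness, all points of the ball have plans of cost at most some $K_R$, uniformly in $i\ge i_0$.

Repeat the proof of lemma 3.1(c), taking for $\sigma$ the first moment in $[T_{\min},T]$ at which the plan is in this ball. We get $\tau_i^+\le K_R+I_i^+/\alpha_L(R)$. Thus $C$, and with it $\theta$, can be made arbitrarily small. Step B then gives $\liminf Y_i=0$.

Since $\|f(x,u)\|\le\text{const}\cdot(\|x\|+\|u\|)$, on the $i$-th sampling interval we have

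$$\max\|x^*\|\le\delta^{-1}\!\int\|x^*\|\,dt+\int\|\dot x^*\|\,dt\le\text{const}\cdot\sqrt{\ell_i}. \tag{5.1}$$

By lemma 3.1(a),(d), there is therefore $\lambda>0$ such that $Y_i\le\eta_0$ implies $\ell_i\ge\lambda Y_i$. Then (3.1) gives $Y_{i+1}\le\exp(|\Delta\mu_i|-\lambda)Y_i$.

Let $B$ be the supremum in (3.2) for $\kappa=\lambda/2$, and choose $k\ge i_0$ with $Y_k\le\eta_0e^{-B}$. By induction, $Y_N\le\eta_0e^{-\lambda(N-k)/2}$ for $N\ge k$. Inequality (5.1) completes the proof. □

**6. Examples.** For an arbitrary schedule that violates C1, C3 or C2, we now construct a regular plant with a run that does not converge. This completes the proof of theorem 3.1. Symbols introduced in an example are local to it. A control with range $[0,1]$ stands for $(1+u_j)/2$, where $|u_j|\le1$.

In all three examples $f$ and $L$ are affine in the control, so minimizers exist at every state. Indeed, a minimizing sequence has bounded horizons, and along a subsequence the horizons converge, the controls converge weakly, and the trajectories converge uniformly. Also, $L$ is bounded away from zero outside each neighbourhood of $x=0$, so a function $\alpha_L$ exists.

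**Example 6.1. C1 fails.** We build a slow mode whose decay can be accelerated only by an excursion of fixed size. Choose $i_1<i_2<\dots$ with $\varepsilon_{i_k}\le8^{-k}\rho_{i_k}$, and put

$$p(s)=\sum_{k\ge1}2^{-k}\operatorname{sech}\frac{s-t_{i_k}}{k},\qquad \zeta(s)=\int_s^\infty p(t)\,dt .$$

The function $p$ is positive and integrable, and $|p'|\le p$. Hence $\zeta\ge p$. Moreover, $p'/p\to0$ as $s\to\infty$: the first $k$ terms become negligible against the next one, and the remaining terms have logarithmic derivatives of modulus at most $1/k$.

Thus $G(\zeta(s))=p(s)$, $G(0)=0$ defines a $C^1$ function on $[0,\zeta(0)]$. Extend it to an odd $C^1$ function that is positive on $(0,\infty)$ and constant for large arguments. Let $\beta$ be smooth and nondecreasing, with $\beta(y)=0$ for $y\le\delta/32$ and $\beta(y)=16$ for $y\ge\delta/8$. With $\kappa=\frac12\min(1,\delta^{-2})$, set

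$$\dot y=u,\quad |u|\le1,\qquad \dot z=-(1+\beta(y))G(z),$$

$$L=\kappa\big(y^2+2(1+\beta(y))zG(z)\big),\qquad q=y^2+z^2,\qquad \Omega=[-1,1]\times[-\zeta(0),\zeta(0)].$$

This is a regular plant, with $u_s=-y$.

Start at $(0,\zeta(0))$. Then $z=\zeta(s)$, where $\dot s=1+\beta(y)$. Up to a term fixed by the initial state, a plan costs

$$T+\varepsilon_i\kappa\int_0^Ty^2\,dt+\rho_iy(T)^2+(\rho_i-\kappa\varepsilon_i)\,\zeta(s(T))^2 .$$

Suppose a run converges. For large $i$ we then have $|y|\le\delta/32$ on $[t_i,t_{i+1}]$, and the value of $s$ at step $i$ differs from $t_i$ by a constant. Consider the plan selected at $i=i_k$, with $k$ large.

There is a detour of duration $\delta/2$ that leads $y$ from $y(0)$ to $\delta/8$, holds it there for at least $3\delta/16$, and brings it to $y(\delta)$. The detour advances $s$ by at least $3\delta$. The first $\delta$ units of the plan advance it by $\delta$.

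If $T\ge T_{\min}+\delta$, replace these first $\delta$ units by the detour. This saves time $\delta/2$, increases $s(T)$, and adds less than $\varepsilon_i\delta/4$ to the integral term. This contradicts optimality.

If $T<T_{\min}+\delta$, use the detour and then hold $y$ constant for time $\delta/2$. The horizon is unchanged, and the integral term grows by less than $\varepsilon_i\delta/4\le8^{-k}\rho_i\delta/4$. The value $s(T)$ grows by at least $\delta$, and its original value is within a fixed distance of $t_{i_k}$. Since $-(\zeta^2)'\ge2p^2$, the last term of the cost falls by at least $c\,4^{-k}\rho_i$, with $c>0$ independent of $k$. This again contradicts optimality.

Hence no run from this state converges. □

**Example 6.2. C1 holds and C3 fails.** The state will move along a corridor, and at each step the next exit will look cheaper than the present one. This pattern comes from Akerlof's procrastination example, in the graph form of Kleinberg and Oren [9]. There it is caused by present bias; here it is caused by the changing weight.

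*The exit costs.* Take a small $\kappa\in(0,1)$. Put $\lambda_0=1$, and put $\lambda_{i+1}=1/\kappa$ if $\varepsilon_{i+1}\ge\varepsilon_i$ and $\lambda_{i+1}=\kappa$ otherwise. Define

$$\Gamma_0=1,\qquad \Gamma_{i+1}=\Gamma_i\,\frac{1+\varepsilon_{i+1}\lambda_{i+1}}{1+\varepsilon_i\lambda_{i+1}} .$$

For $\varepsilon\in[1/\bar\mu,1]$, the derivative of $\ln(1+\varepsilon\lambda)$ with respect to $\ln\varepsilon$ is at least $1-\kappa\bar\mu$ if $\lambda=1/\kappa$, and at most $\kappa$ if $\lambda=\kappa$. The upward and downward variations of $\ln\varepsilon_i$ both equal $D_N/2+O(1)$. Therefore

$$\ln\Gamma_N\ge(1-\kappa\bar\mu-\kappa)D_N/2-O(1).$$

Since C3 fails, we can fix $\kappa$, $\eta>0$ and $c>0$ so that

$$\Gamma_i\ge c\,(1+t_{i+1})^{1+2\eta}\qquad\text{for all }i. \tag{6.1}$$

Let $\lambda:\mathbb R\to[\kappa,1/\kappa]$ be smooth, with bounded derivative, and equal to $\lambda_i$ near $t_i$. For a large constant $M$ and $s\in[t_i,t_{i+1}]$ put

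$$F_i(s)=M\Gamma_i\big(1+(1+s)^{-\eta}\big),\qquad A(s)=\frac{F_i(s)}{1+\varepsilon_i\lambda(s)} .$$

By the definition of $\Gamma_{i+1}$, the two formulas for $A$ agree near $t_{i+1}$. So $A$ is smooth, and $|A'|/A$ is bounded independently of $M$. For large $M$ we have $A\ge\max(1,T_{\min})$. Extend $A$ to $s<0$ with these properties.

*The plant.* Let $x=(s,y)$, with controls $v\in[0,1]$ and $w\in[-1,1]^2$. For $j=1,2,3$, let $\chi_j(y)$ be smooth, equal to 0 for $y\le j$, equal to 1 for $y\ge j+1$, and strictly increasing in between. Put $p=(1+2\eta)/(1+\eta)>1$. Let $h$ be a bounded $C^1$ function with bounded derivative such that $h=0$ for $y\ge3$, $h=(3-y)^p$ on $[2,3]$, and $h\ge1$ for $y\le2$. Set

$$\nu=\frac{\chi_2(y)}{A(s)}+h(y),\qquad \dot x=(1-\chi_1)w+\chi_1\big(v\chi_3,\ -(1-v\chi_3)\nu\big),$$

$$L=1-(1-\|x\|^2)_+^2+\chi_2(y)(\lambda(s)-1),\qquad q=\|x\|^2,\qquad \Omega=\{\|x\|\le1\}.$$

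The right side is $C^1$ and globally Lipschitz. The control $v=0$, $w=(0,-1)$ leads to the half-plane $y\le1$, where $\dot x=w$. In $\Omega$, the control $w=-x$ gives (1.2). So this is a regular plant.

*The cost of a plan.* A plan from $(t_i,4)$ crosses three strips. While $y\ge2$, the coordinate $s$ cannot decrease and $y$ cannot increase.

In the strip $3\le y\le4$ we have $dt=ds+A(s)|dy|$ and $L=\lambda(s)$. As long as $s\le t_{i+1}$, the cost element is

$$(1+\varepsilon_i\lambda(s))\,ds+F_i(s)\,|dy| . \tag{6.2}$$

In the strip $2\le y\le3$ the control has no effect and $s$ is constant. Crossing it costs $R_i(s)=\int_2^3(1+\varepsilon_iL)\nu^{-1}dy$. Here $|\partial_s\nu|\le\text{const}\cdot\nu$ and $\nu\ge\text{const}\cdot(A^{-1}+(3-y)^p)$. Hence, on $[t_i,t_{i+1}]$,

$$|R_i'|\le C_1A^{1-1/p}\le C_2(M\Gamma_i)^{1-1/p},\qquad -F_i'\ge c_1M^{1/p}(M\Gamma_i)^{1-1/p}.$$

The last inequality follows from (6.1), and the constants do not depend on $i$ or $M$. Fix $M$ so large that, for all $i$,

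$$-F_i'>|R_i'|+3+1/\kappa\qquad\text{on }[t_i,t_{i+1}]. \tag{6.3}$$

In the strip $1\le y\le2$, neither $f$ nor $L$ depends on $s$. On the line $y=1$, horizontal motion costs at most 2 per unit length.

*The optimal plans.* Suppose a plan reaches $y=3$ at $s=s_e<t_{i+1}$. Modify it as follows. Move along $y=4$ to $t_{i+1}$ and descend to $y=2$. Repeat the control that the original plan used between its first arrivals at $y=2$ and $y=1$. Then move back by $t_{i+1}-s_e$ and follow the original plan. Since $F_i$ decreases, the cost changes by at most

$$(3+1/\kappa)(t_{i+1}-s_e)+(F_i+R_i)(t_{i+1})-(F_i+R_i)(s_e),$$

which is negative by (6.3).

An optimal plan therefore reaches $s=t_{i+1}$ at a height $y_1\ge3$. If $y_1<4$, then by (6.2) it is strictly cheaper to move horizontally first and descend to the same point afterwards. Both modifications respect $T\ge T_{\min}$, because $A\ge T_{\min}$.

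Thus every optimal plan has $v=1$ almost everywhere on $[0,\delta]$. Every run from $(0,4)$ is $x^*(t)=(t,4)$, and it escapes to infinity. □

**Example 6.3. C1 holds, C2 fails and $T_{\min}>\delta$.** The controller will have two ways to finish, and $\mu_i$ will decide which is cheaper. While it relies on one of them, the cost of the other can rise without affecting optimality. Write $H=T_{\min}$.

*The plant.* Let $x\in\mathbb R^3$, $X_0=x_3^2$, $X_1=x_1^2+x_2^2$, and let $\phi$ be the polar angle of $(x_1,x_2)$. The controls are $v_0,v_1,v_2,\sigma_1\in[0,1]$, and $\sigma_0=1-\sigma_1$. Put $\Lambda=2+1/\delta$ and $\omega=\pi/(H-\delta)$. Let $h(\phi)$ be smooth, even, $2\pi$-periodic, nondecreasing on $[0,\pi]$, equal to 0 near 0 and equal to 1 near $\pi$.

We shall choose nondecreasing functions $g_0,g_1\in C^1[0,\infty)$ that vanish exactly at zero and are constant for large arguments. With $G_j(X)=Xg_j(X)$, they will satisfy

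$$g_j\le G_j'\le\min\big(1,\ 1/(4H)\big). \tag{6.4}$$

In the cone $|\ln(X_0/X_1)|\le2+(\Lambda+2)(H+1)$ set

$$\dot X_j=\Lambda v_jX_j-(1+\sigma_j)G_j(X_j)\quad(j=0,1),\qquad \dot\phi=\omega v_2,$$

$$q=6\big((1-h)X_0+hX_1\big),\qquad L=L_c:=X_1\big(\omega v_2|h'|+\Lambda v_1h\big)+3\sigma_0G_0+(3-2h)\sigma_1G_1 .$$

To extend these data, write the vector field as $f_v+f_g$, where $f_v$ contains the terms with $v_0,v_1,v_2$ and is linear in $x$. Let $\chi:\mathbb R^3\setminus\{0\}\to[0,1]$ be smooth and homogeneous of degree zero, equal to 1 on the cone and to 0 near $\{X_0X_1=0\}$. Extend $q$ from a conical neighbourhood of the support of $\chi$ to a function that is homogeneous of degree two, and smooth and positive away from zero. With $b=\|x\|^2/(1+\|x\|^2)$, put

$$f=f_v+\chi f_g-(1-\chi)b\,x,\qquad L=\chi L_c+(1-\chi)b\,q,\qquad \Omega=\{q\le1\}.$$

Near zero, the nonlinear terms of $f$ have $x$-derivatives $O(\|x\|^2)$, and $L$ and $q$ have gradients $O(\|x\|)$. So the data are $C^1$, and $f$ is globally Lipschitz. Take $v_0=v_1=v_2=0$ and a feedback $\sigma_1$, smooth away from zero, that equals $h$ on the support of $\chi$. Then (1.2) holds everywhere. Hence the plant is regular.

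*Optimal plans.* Call a state *good* if $\phi=0$, $|\ln(X_0/X_1)|\le1$ and $\|x\|\le r_0$. Trajectories from a good state remain in the cone for time $H+1$.

By C1, $\bar\rho=\sup\rho_i$ is finite. Choose $r_0$, independently of $g_0,g_1$, so small that these trajectories remain in a ball in which $\bar\rho q\le1$ and $\bar\rho|\nabla q\cdot f|<1$. By (2.4), an optimal plan from a good state has $T\le H+1$. Stopping early, as in lemma 3.1(d), then shows that $T=H$.

Direct differentiation gives

$$L\ge\frac{d}{dt}(hX_1)+3\sigma_0G_0+3\sigma_1G_1, \tag{6.5}$$

with equality if $v_2h'\ge0$ and $h\sigma_0=0$. Put $c_0=6\rho_i$, $c_1=6\rho_i+\varepsilon_i$ and

$$\Phi_j=3\varepsilon_i\int_0^H\sigma_jG_j(X_j)\,dt+c_jX_j(H).$$

By (6.5), $J_i-H\ge(1-h)\Phi_0+h\Phi_1$, where $h$ is evaluated at the end of the plan.

We claim that $v_j=0$, $\sigma_j=1$ minimizes $\Phi_j$. Let $\hat X$ be the corresponding solution. Setting $v_j=0$ cannot increase $\Phi_j$. When $v_j=0$, we have $X_j(t)=\hat X(t-d(t))$ with $d(t)=\frac12\int_0^t(1-\sigma_j)$. By (6.4), $G_j(\hat X(H))\ge G_j(X_j(0))/2$. Hence

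$$X_j(H)-\hat X(H)\ge d(H)\,G_j(X_j(0)).$$

Compared with the control $\sigma_j=1$, the integral term saves at most $6\varepsilon_id(H)G_j(X_j(0))$. Since $c_j\ge6\varepsilon_i$, the claim follows.

The minimum is $F_j=\frac32\varepsilon_i(X_j(0)-\hat X(H))+c_j\hat X(H)$. In terms of the initial state,

$$c_jX_j\,e^{-2Hg_j(X_j)}\le F_j\le c_jX_j . \tag{6.6}$$

A plan *of type $j$* has $T=H$, $\sigma_j=1$, $v_j=0$ and an arbitrary $v_{1-j}$. In type 0 we take $v_2=0$. In type 1 we take $v_2=0$ on $[0,\delta]$ and $v_2=1$ afterwards, so that $\phi(H)=\pi$. Equality holds in (6.5), and the plan costs $H+F_j$. Therefore all plans of type $j$ are optimal whenever $F_j\le F_{1-j}$. Both types leave $\phi=0$ at the next sampling instant.

Put $z_j=\ln X_j$ and $\vartheta(\mu)=\ln(1+1/(6\mu))$. By (6.6),

$$\begin{aligned}&\text{type 0 is optimal if }\ z_0-z_1\le\vartheta(\mu_i)-2Hg_1,\\ &\text{type 1 is optimal if }\ z_0-z_1\ge\vartheta(\mu_i)+2Hg_0 .\end{aligned} \tag{6.7}$$

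During a step of type $j$, a suitable constant $v_{1-j}$ raises $z_{1-j}$ by any prescribed amount in $[0,1]$.

*A staircase.* Let $m_l=\lim_k\mu_{N_k-l}$ be a backward limit of infinite variation. The sequence $\vartheta(m_l)\in(0,1/6)$ also has infinite variation. Its turning points give indices $l_0<l_1<\dots$ such that $\vartheta_n=\vartheta(m_{l_n})$ satisfy

$$\vartheta_0>\vartheta_1<\vartheta_2>\cdots,\qquad \sum_n|\Delta\vartheta_n|=\infty .$$

Let $b_n>0$ be at most a quarter of the distance from $\vartheta_n$ to each neighbouring term. Put

$$y_n=\vartheta_n-(-1)^nb_n,\qquad p_0=\ln(r_0^2/2),\qquad p_{n+1}=p_n-(-1)^ny_n .$$

Then $|\Delta p_n|<1/6$ and $p_n-p_{n+2}=|\Delta y_n|\ge|\Delta\vartheta_n|/2$. Hence the even and odd subsequences of $p_n$ both decrease to $-\infty$.

Choose $d_n>0$ with $d_n,d_{n+1}\le b_n/4$, so that the intervals $\mathcal I_n=[p_n-d_n,p_n+d_n]$ of equal parity are disjoint. Write $[n]=n\bmod2$. A state is *near corner $n$* if $z_{[n]}\in\mathcal I_n$ and $z_{[n+1]}\in\mathcal I_{n+1}$. At such a state,

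$$|z_0-z_1-y_n|\le b_n/2 . \tag{6.8}$$

*The decay rates.* Regard $g_j$ as a function of $z_j$. Given positive numbers $a_n$ with $a_{n+1}\le a_n/2$, define it as follows:

- $g_{[n]}=a_n$ on $[p_{n+2}+d_{n+2},\,p_n]$;
- for $n\ge2$, $g_{[n]}$ rises smoothly from $a_n$ to $a_{n-2}$ on $[p_n,p_n+d_n]$, with slope at most $2a_{n-2}/d_n$;
- $g_j=a_j$ above $p_j$, for $j=0,1$.

There are positive upper bounds on the individual $a_n$, which can be fixed now, that guarantee (6.4), the $C^1$ property at $X=0$, and

$$2H(1+l_{n+1})\,g_{[n]}\le d_n\qquad\text{on }\mathcal I_n . \tag{6.9}$$

All $a_n$ will obey these restrictions. Choose $a_0,a_1$ and put $K_0=0$. For $n=2,4,\dots$, first choose $K_n$ among the $N_k$ so large that

$$(K_n-l_n-K_{n-2})\,\delta\,a_{n-1}\ge p_0-p_n+1, \tag{6.10}$$

$$|\vartheta(\mu_{K_n-l_r})-\vartheta_r|\le b_r/4\qquad(0\le r\le n). \tag{6.11}$$

Then choose $a_n$ and $a_{n+1}$ so that

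$$2\delta K_na_n\le\min(d_n,d_{n+1}). \tag{6.12}$$

This completes the definition of the plant.

*The run.* Start at $\phi=0$, $(z_0,z_1)=(p_0,p_1)$. Except at the steps named below, use an optimal plan of type 0 or 1 with $v_0=v_1=0$. Each $z_j$ then falls with speed between $g_j$ and $2g_j$.

Such steps preserve $|z_0-z_1|\le1$. Indeed, let $z_j\in(p_{n+2},p_n]$ with $[n]=j$, and suppose $z_{1-j}\le z_j-1$. Then $z_{1-j}\le p_{n+3}$, so $g_j\ge a_{n+2}\ge2a_{n+3}\ge2g_{1-j}$, and the difference cannot grow. The state thus remains good.

Let $n\ge2$ be even, and suppose the state is near corner 0 at step $K_{n-2}$. By (6.10), the coordinates reach $\mathcal I_n$ and $\mathcal I_{n+1}$ by step $K_n-l_n$. By (6.12), each remains in its interval up to step $K_n$ unless it is raised.

Now consider the steps $K_n-l_r$ for $r=n,n-1,\dots,1$. Suppose the state is near corner $r$ at this step, as it is for $r=n$. By (6.7), (6.8), (6.9) and (6.11), type $[r]$ is optimal. Use a plan of this type that raises the other coordinate from $\mathcal I_{r+1}$ exactly to $p_{r-1}$. By (6.9), that coordinate remains in $\mathcal I_{r-1}$ up to step $K_n$ unless it is raised again. Hence the state is near corner $r-1$ at step $K_n-l_{r-1}$. All these states are good, by (6.8) and because $z_j\le p_j$.

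By induction, the state is near corner 0 at every step $K_n$. The run does not converge to zero. □

Example 6.3 uses the freedom to select among minimizers, which definition 3.1 allows. Unlike examples 6.1 and 6.2, it does not show that every selection fails.

**Conclusions.** For $T_{\min}>\delta$, conditions C1–C3 describe exactly the weight sequences under which the free horizon schema converges for all regular plants and all choices of minimizers. Each condition excludes a different failure. C1 excludes repeated excursions made to gain a small terminal advantage. C2 excludes repeated climbs from arbitrarily small states. C3, with its sharp constant 2, excludes endless postponement of the approach to the target. Where an on-line test is available, theorem 4.1 bounds how much it may be violated. The exact condition for $T_{\min}=\delta$, the exact condition within the quadratic class, and robustness to disturbances are not settled here.
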